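\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{A Note On Estimating the Spectrum of a Matrix\\ From Nearly the Fewest Possible Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once its row and column norms are known, the spectral norm of a matrix of numerical rank $\rho$ can be estimated to relative error $\epsilon$ in time $\tO(\rho^2/\epsilon^2)$, whatever its dimensions. The previous dimension-free bound was $\tO(\rho^2/\epsilon^4)$. More generally, $\tO(1/\eta^2)$ entries suffice to estimate every squared singular value of $A$ to within $\eta\norm{A}_F^2$. Both bounds are optimal up to logarithmic factors, even among adaptive algorithms.
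\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$ be nonzero, with numerical rank $\rho=\norm{A}_F^2/\norm{A}^2\le d$. We want $\norm{A}$ to relative error $\epsilon$. Magdon-Ismail~\cite{mi} ran the power iteration on a sample of the rows, which takes time $O(\nnz(A))+\tO(d^2/\epsilon^3)$. The first term pays for the sampling probabilities. We determine, up to logarithmic factors, how many entries must be read once those probabilities are known. We do so for the spectral norm and then for all the singular values.

The Lanczos method takes time $\tO(\nnz(A)/\sqrt\epsilon)$ \cite{kw}. Stochastic iterations achieve $\tO(\nnz(A)+d\rho/\epsilon^2)$ and have accelerated forms \cite{garber}. They are faster still when the rows are numerically sparse \cite{gs}. Sampling both rows and columns removes the dimension \cite{fkv,dkm,rv}, but the submatrix has side $\tO(\rho/\epsilon^2)$, so it has $\tO(\rho^2/\epsilon^4)$ entries. A recent line of work \cite{bddmr,sw,mww} estimates all eigenvalues of a symmetric matrix to within $\epsilon\norm{A}_F$ from $\tO(\epsilon^{-4})$ entries, which is optimal for that guarantee \cite{mww}. For the spectral norm it again gives $\rho^2/\epsilon^4$.

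Balcan et al.~\cite{blwz} give $\tO(\rho^2/\epsilon^4)$ for dense matrices with bounded entries. They reach $O(1/\epsilon^2)$ when $\rho$ is constant and the top two singular values differ by a factor $\epsilon^{-\Omega(1)}$. They also state a bound of $\tO(\rho^2/\epsilon^2)$ for general linear measurements, each of which may involve the whole matrix. Non-adaptive linear measurements cannot do better \cite{lw}.

It is convenient to take $A$ symmetric, with rows $a_i\T$. We assume a distribution $p$ on the indices and a known number $F$ with
$$\norm{a_i}^2\le F^2p_i\qquad\text{for all } i.$$
Drawing an index from $p$, looking up $p_i$, reading an entry and exact arithmetic each have unit cost. If the row norms are known, take $F=\norm{A}_F$. If the entries are bounded by $1$, take $p$ uniform and $F=n$. A rectangular matrix is replaced by $\left(\begin{smallmatrix}0&A\\A\T&0\end{smallmatrix}\right)$, whose nonzero eigenvalues are plus and minus its nonzero singular values. From a list of the nonzero entries, the norms, a sampling table and a hash table can be built in expected time $O(\nnz(A))$. In our bounds, $\tO$ hides only logarithms of $\rho$, $1/\epsilon$, $1/\eta$ and $1/\delta$.

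\begin{theorem}\label{thm:norm}
Let $0<\epsilon,\delta<1/2$ and $\rho=F^2/\norm{A}^2$. There is an algorithm which is not told $\rho$ and which, with probability at least $1-\delta$, stops in time $O\big(\rho^2\epsilon^{-2}\log^6(\rho/\epsilon\delta)\big)$ and returns $\tilde\sigma^2$ with
$$(1-\epsilon)\norm{A}^2\le\tilde\sigma^2\le\norm{A}^2 .$$
In particular, the total time for any rectangular matrix of numerical rank $\rho$ is $O(\nnz(A))+\tO(\rho^2/\epsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $0<\eta,\delta<1/2$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. There is a non-adaptive algorithm which reads $\tO(\eta^{-2})$ entries and takes time $\tO(\eta^{-3})$. It returns estimates $\tilde\lambda_k$, listing only the nonzero ones, such that with probability at least $1-\delta$,
$$\big|\,\tilde\lambda_k|\tilde\lambda_k|-\lambda_k|\lambda_k|\,\big|\le\eta F^2\qquad\text{for all }k.$$
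In particular, given the row and column norms of a rectangular matrix, $\tO(\eta^{-2})$ entries give all its squared singular values to within $\eta\norm{A}_F^2$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $\epsilon_0>0$ such that the following holds for all $\rho\ge2$ and $0<\epsilon\le\epsilon_0$. Suppose an algorithm estimates $\norm{A}^2$ to relative error $\epsilon$, with probability at least $2/3$, for every $\pm1$ matrix $A$ of numerical rank at most $\rho$. Then, even if it is adaptive, in the worst case the number of entries it reads is
$$\Omega\left(\frac{\rho^2}{\epsilon^2\log^2(\rho/\epsilon)}\right).$$
\end{theorem}

By Theorem~\ref{thm:all}, the whole spectrum costs about as many samples as estimating the bias of one coin to within $\eta$. The classical analysis \cite{fkv,dkm} obtains this accuracy from $\eta^{-2}$ whole rows, or from $\eta^{-4}$ entries. With $\eta=\epsilon^2/2$, the theorem gives
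$$|\tilde\lambda_k-\lambda_k|\le\min\{\epsilon F,\ \epsilon^2F^2/|\lambda_k|\}$$
from $\tO(\epsilon^{-4})$ entries. The first term is the guarantee of \cite{sw,mww}. The second is smaller for every eigenvalue above $\epsilon F$, and it is $O(\epsilon^2F)$ for eigenvalues of order $F$. Our logarithmic factors are larger than those of \cite{mww}, and we touch more distinct rows.

Theorem~\ref{thm:lower} shows that this error is nearly optimal at every magnitude of $\lambda_k$. For a $\pm1$ matrix the norms are known in advance, so sampling rows, columns or entries by their magnitude is of no help. The theorem also covers the bounded-entry model, which the lower bound of \cite{mww} does not. It counts entries read, so it does not limit algorithms that use a full pass over $A$ in other ways.

The saving comes from separating two tasks. A sample of constant accuracy already provides coordinates for the relevant eigenvectors. In those coordinates, accuracy $\epsilon$ is reached by averaging over $1/\epsilon^2$ small independent blocks. This costs a factor $1/\epsilon^2$, whereas enlarging one submatrix costs $1/\epsilon^4$. Products of independent random blocks have been used before to estimate traces \cite{kv,bckl,blwz}, and resampling at each step of an iteration appears in \cite{bt}. Other borrowed tools are credited where they are used.

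\section{Estimating the Spectral Norm}\label{sec:norm}

We search over thresholds, and each threshold is tested in two stages.
\begin{center}
\begin{algorithmic}[1]
\STATE Sample $\tO(\rho)$ columns of $A$, to serve as coordinates.
\STATE In these coordinates, run a damped power iteration on a polynomial in $A$. Replace each multiplication by $A$ with one by a fresh random block of side $\tO(\rho)$.
\end{algorithmic}
\end{center}

Scale $A$ so that $F=1$, and discard the indices with $p_i=0$, whose rows vanish. For a matrix $B$ with $n$ rows $b_i\T$, put
$$\mu(B)=\max_i\norm{b_i}/\sqrt{p_i}.$$
Then $\mu$ is a norm, $\mu(BX)\le\mu(B)\norm{X}$, $\norm{B}\le\norm{B}_F\le\mu(B)$ and $\mu(A)\le1$. A \emph{sampling matrix} $S\in\R^{N\times n}$ has independent rows $e_i\T/\sqrt{Np_i}$ with $i\sim p$, so that $\E S\T S=I$. The letter $c$ denotes a sufficiently large absolute constant, not always the same one. Let $N_{\tau,\delta}=\lceil c\tau^{-2}\log(2/\tau\delta)\rceil$.

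\begin{lemma}[{\cite[Theorem 7.3.1]{tropp15}}]\label{lem:bern}
Let $X_k$ be independent symmetric random matrices with $\E X_k=0$, $\norm{X_k}\le L$ and $\sum_k\E X_k^2\preceq V$. Put $v=\norm V$. For $s\ge\sqrt v+L/3$,
$$\Pr\Big[\big\|\textstyle\sum_kX_k\big\|\ge s\Big]\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).$$
\end{lemma}

The following regularized form of row sampling is standard; compare \cite{rv,cmm}.

\begin{corollary}\label{cor:ridge}
Let $\mu(B)\le4$ and $0<\tau\le1$, and let $S$ have $N=N_{\tau,\delta}$ rows. With probability at least $1-\delta$,
$$\tfrac12(B\T B+\tau^2I)\preceq B\T S\T SB+\tau^2I\preceq\tfrac32(B\T B+\tau^2I).$$
\end{corollary}
\begin{proof}
Let $y=(B\T B+\tau^2I)^{-1/2}b_i/\sqrt{p_i}$ with $i\sim p$, and let $r=16/\tau^2$. Then $\norm y^2\le r$, and $\Sigma=\E yy\T$ satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le r$. Apply Lemma~\ref{lem:bern} to $N$ copies of $(yy\T-\Sigma)/N$, with $L=r/N$, $s=1/2$ and $V=(r/N)(\Sigma+e_1e_1\T)$. The failure probability is at most $16re^{-N/18r}$.
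\end{proof}

For the first stage, fix $0<\tau\le1$. As in \cite{bddmr,mww}, let $A'$ be $A$ with every entry satisfying $|A_{ij}|>\sqrt{p_ip_j}/\tau$ set to zero. For a sampling matrix $S$ with $N$ rows, let $C_S$ be $A'S\T$ with row $i$ set to zero whenever its norm exceeds $2\sqrt{p_i}$. Thus $\mu(C_S)\le2$, and each row of $C_S$ is computed from $N$ entries of $A$.

\begin{lemma}\label{lem:cols}
We have $\norm{A-A'}\le\tau$. If $N=N_{\tau,\delta}$, then with probability at least $1-2\delta$,
$$\norm{C_S-A'S\T}\le\tau,\qquad\norm{C_S}\le2\norm A+4\tau,\qquad A'=C_SB+H,$$
for some $B$ and $H$ with $\norm B\le\sqrt2$ and $\norm H\le3\tau$.
\end{lemma}
\begin{proof}
A deleted entry has $|A_{ij}|\le\tau A_{ij}^2/\sqrt{p_ip_j}$. Hence
$$|x\T(A-A')x|\le\frac\tau2\sum_{i,j}A_{ij}^2\Big(\frac{x_i^2}{p_i}+\frac{x_j^2}{p_j}\Big)\le\tau\norm x^2 .$$
The squared norm of row $i$ of $A'S\T$, divided by $p_i$, is an average of $N$ independent variables in $[0,\tau^{-2}]$ with mean at most $1$. By Chernoff's bound it exceeds $4$ with probability at most $e^{-2N\tau^2}$. So $\E\norm{C_S-A'S\T}_F^2\le\tau^{-2}e^{-2N\tau^2}\le\delta\tau^2$, and Markov's inequality gives the first estimate.

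Now apply Corollary~\ref{cor:ridge} to $A'$. Its upper bound gives the estimate of $\norm{C_S}$. Its lower bound gives $A'^2\preceq XX\T$ for $X=\sqrt2\,[A'S\T,\ \tau I]$, so $A'=XY$ with $\norm Y\le1$. That is, $A'=A'S\T B+H_0$ with $\norm B\le\sqrt2$ and $\norm{H_0}\le\sqrt2\tau$. Take $H=H_0+(A'S\T-C_S)B$.
\end{proof}

The second stage uses an unbiased estimate whose variance does not grow with the number of factors.

\begin{lemma}\label{lem:chain}
Let $R\in\R^{n\times n}$ be symmetric and $U\in\R^{n\times m}$, with $\norm R,\norm U\le1$ and $\mu(R),\mu(U)\le b$. Let $S_0,\dots,S_k$ be independent sampling matrices with $N'\ge(k+1)b^2$ rows each. Let $Z_k=(Z+Z\T)/2$, where
$$Z=(S_kU)\T(S_kRS_{k-1}\T)\cdots(S_1RS_0\T)(S_0U).$$
Then $\E Z_k=U\T R^kU$ and $\E Z_k^2\preceq3I$.
\end{lemma}
\begin{proof}
The mean follows from independence and $\E S_l\T S_l=I$. For $B\in\{R,U\}$ and fixed $y$,
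$$\E\norm{B\T S_l\T S_ly}^2\le\norm{B\T y}^2+\frac1{N'}\sum_i\frac{y_i^2\norm{b_i}^2}{p_i}\le\Big(1+\frac1{k+1}\Big)\norm y^2 .$$
Using this $k+1$ times gives $\E\norm{Zx}^2\le e\norm x^2$. The matrices $Z$ and $Z\T$ have the same law, so the bound passes to $Z_k$ by convexity.
\end{proof}

\begin{lemma}\label{lem:test}
Suppose $\norm A\le\theta\le1$ and $0<\gamma\le1/16$. There is a test which takes time $O(\theta^{-4}\gamma^{-2}\log^6(1/\theta\gamma\delta))$ and behaves as follows with probability at least $1-\delta$. It answers ``small'' if $\norm A^2\le(1-2\gamma)\theta^2$, and ``large'' if $\norm A^2\ge(1-\gamma)\theta^2$.
\end{lemma}

Theorem~\ref{thm:norm} follows by a search. Start with $\theta=1$ and $\gamma=1/16$, and give the $s$th test failure probability $\delta/2s^2$. On ``small'', replace $\theta^2$ by $(1-\gamma)\theta^2$. On ``large'', return $(1-2\gamma)\theta^2$ if $2\gamma\le\epsilon$, and otherwise halve $\gamma$.

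If no test fails, then $\theta\ge\norm A=\rho^{-1/2}$ throughout. At the end $(1-2\gamma)\theta^2<\norm A^2\le\theta^2$, as required. While $\gamma=1/16$, the values of $\theta^{-4}$ increase geometrically and are at most $\rho^2$. Each later value of $\gamma$ starts with $\norm A^2>(1-4\gamma)\theta^2$, so it is used in at most five tests. Summing the two geometric series gives the running time.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Draw $C=C_S$ from Lemma~\ref{lem:cols}, with $\tau=\theta/32$ and $N=N_{\tau,\delta/4}$, and condition on its conclusions. Put $R=A/\theta$ and $U=C/3\theta$. These satisfy the hypotheses of Lemma~\ref{lem:chain} with $b=1/\theta$. Moreover $\norm{R-3UB}\le1/8$. Let
$$t=\lceil\log_4(576/\gamma)\rceil,\qquad g(x)=x^{2t}(x^2-1+2\gamma),\qquad M=U\T g(R)U .$$
If $\norm R^2\le1-2\gamma$, then $M\preceq0$.

Suppose instead that $R$ has a unit eigenvector $v$ whose squared eigenvalue is at least $1-\gamma$. Let $P$ project onto the eigenvectors of $R$ with eigenvalue at least $1/2$ in absolute value. Every unit vector $w$ in the range of $P$ satisfies
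$$1/2\le\norm{Rw}\le3\sqrt2\,\norm{U\T w}+1/8,$$
so $\norm{U\T w}\ge1/12$. Hence there is a $z$ with $\norm z\le12$ and $PUz=v$. On $[-1/2,1/2]$ we have $|g|\le4^{-t}$, and $\gamma t\le1/2$. Therefore
$$z\T Mz\ge\gamma(1-\gamma)^t-144\cdot4^{-t}\ge\gamma/4 ,$$
and $\lambda_{\max}(M)\ge\gamma/576$.

We separate the two cases by Oja's iteration, which was used to test definiteness in \cite{nsw}. The second moment argument follows \cite{jain}. The matrix $\hat M=Z_{2t+2}-(1-2\gamma)Z_{2t}$ satisfies $\E\hat M=M$ and $\E\hat M^2\preceq12I$. Let $T=\lceil c\gamma^{-2}\log^2N\rceil$ and $h=1/(40\sqrt T)$, so that $(1+h\gamma/576)^T\ge200\sqrt N$. With independent copies $\hat M_s$ and a standard Normal $x\in\R^N$, compute $\Phi x$, where
$$\Phi=(I+h\hat M_T)\cdots(I+h\hat M_1).$$
Answer ``large'' if $\norm{\Phi x}>5\sqrt N$.

Write $\lambda=\max\{\lambda_{\max}(M),0\}$. For fixed $y$,
$$\E\norm{(I+h\hat M)y}^2\le(1+h\lambda)^2(1+12h^2)\norm y^2,$$
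and $(1+12h^2)^T\le1.008$. If $M\preceq0$, then $\E\norm{\Phi x}^2\le1.008N$, so the test errs with probability below $0.05$.

In the other case, let $u$ be a top unit eigenvector of $M$. The variable $u\T\Phi u/(1+h\lambda)^T$ has mean $1$ and second moment at most $1.008$. So $\norm{\Phi\T u}\ge u\T\Phi u\ge100\sqrt N$, except with probability $0.04$. Also $|u\T\Phi x|\ge\norm{\Phi\T u}/10$, except with probability $0.08$. The test therefore errs with probability at most $0.12$.

Take the majority of $O(\log(1/\delta))$ runs. Applying $\hat M$ to a vector one block at a time costs $O(tN'^2+NN')$, where $N'=O(t/\theta^2)$. This gives the stated time.
\end{proof}

\section{Estimating All the Eigenvalues}

To locate eigenvalues of size about $\theta$, we must cope with much larger ones, which would dominate the variance in Lemma~\ref{lem:chain}. At each dyadic scale $\theta$ we take three steps.
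\begin{center}
\begin{algorithmic}[1]
\STATE Split $A=U\Lambda U\T+R$, where $\Lambda$ is a known matrix of small dimension and $\norm R\le\theta/2$.
\STATE Estimate $U\T(I-R/z)^{-1}U$ for $\theta\le z\le2\theta$, by Lemma~\ref{lem:chain}.
\STATE Use this estimate to count the eigenvalues of $A$ above $z$.
\end{algorithmic}
\end{center}
The residual $R$ is not discarded, so the first step needs only constant accuracy. We keep $F=1$, and count a dense eigendecomposition at cubic cost. Let $\nu(z)$ be the number of eigenvalues of $A$ greater than $z$.

\begin{lemma}\label{lem:deflate}
There is an absolute constant $c_0\ge1$ with the following property. Let $0<\tau\le1$ and $N=N_{\tau,\delta/10}$. From $O(N^2)$ entries, in time $O(N^3)$, we can compute a symmetric $\Lambda\in\R^{m\times m}$ with $m\le2N$ and a description of some $U\in\R^{n\times m}$. Each row of $U$ is computed from $2N$ further entries. With probability at least $1-\delta$, the matrices $U$ and $R=A-U\Lambda U\T$ satisfy
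$$\norm R\le c_0\tau,\qquad\mu(R)\le c_0,\qquad\mu(U)\le2/\tau,\qquad\tfrac18I\preceq U\T U\preceq I .$$
\end{lemma}

\begin{lemma}\label{lem:count}
Let $0<\theta\le1$ and $0<\gamma\le1/4$. From $\tO(\theta^{-4}\gamma^{-2})$ non-adaptively chosen entries, in time $\tO(\theta^{-6}\gamma^{-2})$, we can compute a function $\hat\nu$ such that, with probability at least $1-\delta$,
$$\nu((1+2\gamma)z)\le\hat\nu(z)\le\nu((1-2\gamma)z)\qquad\text{for all }z\in[\theta,2\theta].$$
Each evaluation of $\hat\nu$ takes time $\tO(\theta^{-6})$. Here $\tO$ hides powers of $\log(1/\theta\gamma\delta)$.
\end{lemma}

To deduce Theorem~\ref{thm:all}, put $\eta'=\eta/4$ and $z_j=\sqrt{j\eta'}$. Apply Lemma~\ref{lem:count} at each scale $\theta=2^s\sqrt{\eta'}\le1$, $s\ge0$, with $\gamma=\eta'/20\theta^2$. Divide the failure probability among the $O(\log(1/\eta))$ calls. Each scale reads $\tO(\eta^{-2})$ entries and contains $O(1/\gamma)$ of the points $z_j$. It therefore takes time $\tO(\theta^{-2}\eta^{-2})\le\tO(\eta^{-3})$.

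By the choice of $\gamma$, we obtain counts with
$$\nu(z_{j+1})\le\hat\nu(z_j)\le\nu(z_{j-1})\qquad(1\le j\le1/\eta').$$
Given $k$, let $j$ be the largest index with $\hat\nu(z_j)\ge k$, or $0$ if there is none. Since $\norm A\le1$,
$$(j-1)\eta'\le\max\{\lambda_k,0\}^2\le(j+2)\eta' .$$
The same procedure applied to $-A$ estimates $\max\{-\lambda_k,0\}^2$ to within $2\eta'$. Define $\tilde\lambda_k|\tilde\lambda_k|$ to be the difference of the two estimates. This proves the theorem, and it remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:deflate}]
The construction is a regularized CUR decomposition; compare \cite{dkm,cmm}. In matrix identities, $O(\tau)$ stands for a matrix of spectral norm $O(\tau)$.

Draw independent sampling matrices $S_1,S_2,S_3$ with $N$ rows each. Put $C_1=C_{S_1}$, $C_2=C_{S_2}$ and $\Psi=[C_1,\ C_2]$, so that $\mu(\Psi)\le3$. Apply Lemma~\ref{lem:cols} to both $C_1$ and $C_2$, and write $A'=C_1B+H$. Here $B$ and $H$ depend only on $S_1$, and $\mu(H)\le1+2\sqrt2<4$. Apply Corollary~\ref{cor:ridge} to $C_1$ and $H$ with the sample $S_2$, and to $\Psi$ with the sample $S_3$. All these conclusions hold together with probability at least $1-\delta$.

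Let
$$W=S_2C_1,\qquad Y=(W\T W+\tau^2I)^{-1},\qquad D=YW\T .$$
Then $\norm{C_1Y^{1/2}}\le\sqrt2$, $\norm{Y^{1/2}W\T}\le1$ and $\norm{Y^{1/2}}\le1/\tau$. It follows that $\norm{C_1D}\le\sqrt2$ and $\norm D\le1/\tau$. Also $DW=I-\tau^2Y$ has norm at most $1$. Since $\norm{S_2H}=O(\tau)$,
$$C_2\T=S_2A'+O(\tau)=WB+O(\tau).$$
Consequently $\norm{DC_2\T}=O(1)$, and
$$C_1DC_2\T=C_1B-\tau^2C_1YB+O(\tau)=A+O(\tau).$$
To symmetrize, put $\Delta=\frac12\left(\begin{smallmatrix}0&D\\D\T&0\end{smallmatrix}\right)$. Then
$$\Psi\Delta\Psi\T=A+O(\tau),\qquad\norm{\Psi\Delta}=O(1),\qquad\norm\Delta\le1/\tau .$$

Next we remove the directions in which $\Psi$ is small. The matrix $\Gamma=\Psi\T S_3\T S_3\Psi$ satisfies
$$\tfrac23\Gamma-\tfrac13\tau^2I\preceq\Psi\T\Psi\preceq2\Gamma+\tau^2I .$$
Let the diagonal matrix $\Gamma_+$ hold the eigenvalues of $\Gamma$ that are at least $2\tau^2$. Let $Q$ hold the corresponding orthonormal eigenvectors, and let $P=QQ\T$. Define
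$$U=\tfrac12\Psi Q\Gamma_+^{-1/2},\qquad\Lambda=4\Gamma_+^{1/2}Q\T\Delta Q\Gamma_+^{1/2}.$$
The bounds on $U\T U$ and $\mu(U)$ follow at once. We also have $\norm{\Psi(I-P)}^2\le5\tau^2$. Hence $\norm{\Psi P\Delta}=O(1)$, and
$$U\Lambda U\T=\Psi P\Delta P\Psi\T=A+O(\tau).$$
Finally, $\mu(R)\le1+\mu(\Psi)\norm{\Delta P\Psi\T}=O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Use Lemma~\ref{lem:deflate} with $\tau=\theta/2c_0$ and failure probability $\delta/2$, so that $\norm R\le\theta/2$. If $m=0$, then $A=R$ and we set $\hat\nu=0$. Otherwise, for $z\ge\theta$ let
$$G(z)=U\T(I-R/z)^{-1}U=\sum_{k\ge0}\Big(\frac\theta{2z}\Big)^kM_k,\qquad M_k=U\T(2R/\theta)^kU .$$
Then $G(z)\succeq\frac1{12}I$ and $\norm{M_k}\le1$.

\emph{Estimating $G$.} Put $t=\lceil\log_2(24/\gamma)\rceil$ and $\alpha=\gamma/48$. For $k\le t$, apply Lemma~\ref{lem:chain} to $2R/\theta$ and $U$, with $b=O(1/\theta)$. It gives unbiased samples $Z_k$ of $M_k$. Since
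$$S_lRS_{l-1}\T=S_lAS_{l-1}\T-(S_lU)\Lambda(S_{l-1}U)\T,$$
one sample costs $\tO(\theta^{-4})$ entries and time $\tO(\theta^{-6})$. All the positions read, here and in Lemma~\ref{lem:deflate}, are determined by indices drawn from $p$ in advance.

Following the idea of \cite{minsker}, clip the eigenvalues of each sample to $[-6/\alpha,6/\alpha]$. Clipping changes a number $x$ by at most $\alpha x^2/6$. As $\E Z_k^2\preceq3I$, the bias has norm at most $\alpha/2$. Let $\hat M_k$ be the average of $K$ clipped samples. For $K\ge40/\alpha^2$, Lemma~\ref{lem:bern} with $L=12/\alpha K$ and $V=(3/K)I$ gives
$$\Pr\big[\norm{\hat M_k-M_k}>\alpha\big]\le8m\,e^{-\alpha^2K/40}.$$
So $K=\tO(\gamma^{-2})$ suffices for all $k\le t$, with total failure probability $\delta/2$. The matrix $\hat G(z)=\sum_{k\le t}(\theta/2z)^k\hat M_k$ is then within $2\alpha+2^{-t}\le\gamma/12$ of $G(z)$. Hence, for every $z\ge\theta$,
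$$(1-\gamma)G(z)\preceq\hat G(z)\preceq(1+\gamma)G(z).$$

\emph{Counting.} We use the Birman--Schwinger principle. For $X\succ0$, let $\pi(X)$ be the number of positive eigenvalues of $\Lambda-zX^{-1}$. This number is nondecreasing in $X$. Set $\hat\nu(z)=\pi(\hat G(z))$.

Write $G=G(z)$ and $(I-R/z)^{-1/2}U=EG^{1/2}$, where $E$ has orthonormal columns. For $s>0$, the matrix $R+sU\Lambda U\T-zI$ is congruent to
$$sEG^{1/2}\Lambda G^{1/2}E\T-zI .$$
By Sylvester's law of inertia, it has exactly $\pi(sG)$ positive eigenvalues. Thus $\pi(sG)$ is the number of eigenvalues of $sA+(1-s)R$ above $z$. Now use $\norm R\le z/2$, Weyl's inequality and $\gamma\le1/4$:
$$\nu((1+2\gamma)z)\le\pi((1-\gamma)G)\le\hat\nu(z)\le\pi((1+\gamma)G)\le\nu((1-2\gamma)z).\qedhere$$
\end{proof}

\section{A Lower Bound for Adaptive Algorithms}

We take the signs of a spiked Gaussian matrix, the kind of instance used for non-adaptive sketches in \cite{lw}. The new difficulty is that the algorithm chooses each entry after seeing the earlier ones.

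Let $r=\lfloor\rho\rfloor$, $\beta=20\epsilon/r$ and $\ell=\ln(1/\beta)$. Under $P_0$, the entries of $X\in\R^{n\times r}$ are independent standard Normals $g_{ij}$. Under $P_1$,
$$X_{ij}=g_{ij}+\sqrt\beta\,u_iv_j ,$$
where the $u_i$ are standard Normal and the $v_j$ are uniform signs, all independent. Let $A=\operatorname{sign}(X)$, which has numerical rank at most $r$.

As $n\to\infty$, the matrix $A\T A/n$ tends to $I$ under $P_0$. Under $P_1$ it tends to $I+a(vv\T-I)$, where $a=\frac2\pi\arcsin\frac\beta{1+\beta}\ge\beta/2$. The limits of $\norm A^2/n$ are therefore $1$ and at least $1+5\epsilon$. So a correct algorithm distinguishes $P_0$ from $P_1$ with advantage $1/3-o(1)$. Repeating the columns and symmetrizing gives the same conclusion for square symmetric matrices with bounded entries.

We let the algorithm see $X_{ij}$ and not just its sign, and we fix its random choices. We may assume that it reads exactly $T$ distinct entries and, since the rows are exchangeable, that these lie in the first $T$ rows. Step $t$ reads the value $\xi_t$ at position $(i_t,j_t)$. Let $\mathcal F_t$ be the information after $t$ steps. A \emph{prefix} of a row is the vector in $\R^r$ of its entries read up to some step, with zeros elsewhere. Let $y_t$ be the prefix of row $i_t$ just before step $t$, with $q_t$ entries. Let $x_i$ be the final prefix of row $i$, with $k_i$ entries.

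Put $\kappa_q=\beta/(1+\beta q)$, and let $\off(\cdot)$ set the diagonal of a matrix to zero. The likelihood is the product of the densities of the entries read. Integrating out $u$ shows that under $P_1$, given $\mathcal F_T$, the law of $v$ is proportional to $\exp(v\T Jv/2)$, where
$$J=\sum_i\kappa_{k_i}\off(x_ix_i\T).$$
Similarly, $\E[u_i\mid v,\mathcal F_T]=\sqrt\beta\,x_i\T v/(1+\beta k_i)$.

\begin{lemma}\label{lem:J}
There is a constant $c_1>0$ such that, if $\beta r\le c_1$ and $1\le T\le c_1/(\beta\ell)^2$, then $P_1[\norm J>1/4]=O(\beta^4)$.
\end{lemma}

We first deduce Theorem~\ref{thm:lower}, using two known facts.

First, let $J'$ satisfy $0\preceq J'\prec I$. Then the law on $\{\pm1\}^r$ proportional to $\exp(v\T J'v/2)$ has covariance at most $(1-\norm{J'})^{-1}I$. This is the Poincar\'e inequality of \cite{ekz} for linear functions. Taking $J'=J+I/4$, we see that $\Sigma=\E[vv\T\mid\mathcal F_T]$ has norm at most $2$ whenever $\norm J\le1/4$. In all cases $\norm\Sigma\le r\le1/\beta$.

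Second, let $g$ be standard Normal and independent of $Z$. Write $Y_s=\sqrt sZ+g$ and $m(s)=\E\operatorname{Var}(Z\mid Y_s)$. The identities in \cite{gwsv} give
$$\mathrm{KL}(Z+g\,\|\,g)=\tfrac12\int_0^1\big(\E Z^2-m(s)\big)\,ds,\qquad m'(s)=-\E\operatorname{Var}(Z\mid Y_s)^2 .$$
Since $m(0)=\operatorname{Var}Z$ and $m'\ge-\E Z^4$, this divergence is at most $\frac12(\E Z)^2+\frac14\E Z^4$.

Apply the second fact at each step, with $Z=\sqrt\beta\,u_{i_t}v_{j_t}$ conditioned on $\mathcal F_{t-1}$. By the chain rule, the divergence of the transcript under $P_1$ from the transcript under $P_0$ is at most
$$\frac\beta2\sum_t\E\big(\E[u_{i_t}v_{j_t}\mid\mathcal F_{t-1}]\big)^2+\frac{\beta^2T}4\,\E\max_{i\le T}u_i^4 .$$
The second term is $O(\beta^2\ell^2T)$. In the first, Jensen's inequality lets us replace $\mathcal F_{t-1}$ by $\mathcal F_T$. No position is read twice, so the sum is at most
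$$\E\sum_{i\le T}\big\|\E[u_iv\mid\mathcal F_T]\big\|^2\le\beta\,\E\sum_i\norm{\Sigma x_i}^2\le\beta\,\E\Big[\norm\Sigma^2\sum_t\xi_t^2\Big].$$
We have $\E\max_t\xi_t^4=O(\ell^2)$. By Lemma~\ref{lem:J} and the Cauchy--Schwarz inequality, the last expression is $O(\beta\ell T)$. The divergence is thus $O(\beta^2\ell^2T)$. By Pinsker's inequality, the advantage is below $1/4$ when $T$ is a small enough constant times $(\beta\ell)^{-2}$. This proves Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Note that $r\le1/\beta$ and $T\le1/\beta^2$. We claim that the following hold, except with probability $O(\beta^4)$.
\begin{itemize}
\item[(a)] $|u_i|=O(\sqrt\ell)$ and $|\xi_t|=O(\sqrt\ell)$ for all $i,t\le T$.
\item[(b)] $|y_t\T v|=O(\sqrt{\ell q_t})$ for all $t$.
\item[(c)] For all weights $a_y\ge0$ on the prefixes, with total at most $1$ in each row,
$$\Big\|\sum_ya_y\,yy\T\Big\|=O\Big(r+\ell+\ell\sum_ya_y\Big).$$
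\end{itemize}
Given $u$ and $v$, the values $g_{ij}v_j$ met in a row, in the order read, are independent standard Normals. So (a) and (b) follow from Gaussian tail bounds, a union bound and $\beta q_t\le1$.

For (c), fix a unit vector $w$, and give each row an independent Brownian motion. When position $(i,j)$ is read, generate $w_jg_{ij}$ as the next increment of the $i$th motion, over a time $w_j^2$. If $w_j=0$, draw $g_{ij}$ separately. This produces the correct law. Let $Y_i$ be the maximum absolute value of the $i$th motion on $[0,1]$. Every prefix $y$ of row $i$ then has
$$|y\T w|\le Y_i+\sqrt{\beta r}\,|u_i| .$$
The $Y_i$ are independent, and $\E\exp((Y_i^2-c\ell)_+/4)\le1+1/T$. Hence $\sum_i(Y_i^2-c\ell)_+=O(r+\ell)$, except with probability $9^{-r}\beta^4$. Together with (a), this bounds $\sum_ya_y(y\T w)^2$ for all admissible weights at once. A union bound over a $1/4$-net of the sphere, of size at most $9^r$, proves (c).

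Now let $N_t=e_{j_t}y_t\T+y_te_{j_t}\T$. Step $t$ adds to $J$ the matrix
$$\kappa_{q_t+1}\,\xi_tN_t-(\kappa_{q_t}-\kappa_{q_t+1})\off(y_ty_t\T).$$
Put $q_*=\lceil1/\beta\ell\rceil$ and $\zeta=\beta r+\beta\ell+\beta^2\ell^2T$. Call step $t$ \emph{early} if $q_t<q_*$, and \emph{late} otherwise. We will use that $\norm{\off(M)}\le\norm M$ for $M\succeq0$.

\emph{Late steps.} At most $T/q_*$ rows have late steps. In each of them the contributions telescope to $\kappa_{k_i}\off(x_ix_i\T)-\kappa_{q_*}\off(yy\T)$, for a prefix $y$. By (c), the total has norm $O(\beta(r+\ell+\ell T/q_*))=O(\zeta)$.

\emph{Early steps.} All remaining sums are over the early steps. Let $\Theta=q_*(r+\ell)+\ell T$, so that $\beta^2\ell\,\Theta=O(\zeta)$. By (c) with weights $1/q_*$,
$$\Big\|\sum_ty_ty_t\T\Big\|=O(\Theta).$$
Since $0\le\kappa_q-\kappa_{q+1}\le\beta^2$, the terms containing $\off(y_ty_t\T)$ contribute $O(\beta^2\Theta)$. Each row is read at most once in a given column, so
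$$\Big\|\sum_tq_t\,e_{j_t}e_{j_t}\T\Big\|\le T .$$

Given $v$ and $\mathcal F_{t-1}$, the value $\xi_t$ is Normal with mean $m_t=\kappa_{q_t}v_{j_t}y_t\T v$ and variance $s_t^2\le2$. By (b), $m_t^2=O(\beta^2\ell q_t)$. The Cauchy--Schwarz inequality and the last two displays give
$$\Big\|\sum_t\kappa_{q_t+1}m_tN_t\Big\|=O\big(\beta^2\sqrt{\ell T\Theta}\big)=O(\beta^2\Theta).$$

What is left has the form $\sum_t\gamma_tB_t$. Here $\gamma_t=(\xi_t-m_t)/s_t$ is conditionally standard Normal, and $B_t=\kappa_{q_t+1}s_tN_t$ is predictable. For such sums of symmetric $r\times r$ matrices, \cite[Theorem 2.3]{tropp11} gives
$$\Pr\Big[\big\|\textstyle\sum_t\gamma_tB_t\big\|\ge x\ \text{ and }\ \big\|\sum_tB_t^2\big\|\le\sigma^2\Big]\le2re^{-x^2/2\sigma^2}.$$
We have $N_t^2=\norm{y_t}^2e_{j_t}e_{j_t}\T+y_ty_t\T$, and $\norm{y_t}^2=O(\ell q_t)$ by (a). So we may take $\sigma^2=O(\beta^2\Theta)$. The sum then has norm $O(\beta\sqrt{\ell\Theta})=O(\sqrt\zeta)$, except with probability $\beta^4$.

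Altogether $\norm J=O(\zeta+\sqrt\zeta)$, which is at most $1/4$ when $c_1$ is small enough.
\end{proof}

\end{document}
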